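# Beyond Merge Costs: A Short Proof of Exact Recovery for Robust Weighted Profile-Loss Change Point Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Weighted Profile-Loss Change Point Detection (RWCP) segments heavy-tailed, dependent detector scores by comparing optimized Huber losses. Tian et al. (2026) proved that it finds the correct number of changes and localizes each one. Their argument uses about twenty lemmas, many of which control fitted centers and the curvature around them. We give a short, self-contained proof in which no fitted center appears. A pointwise inequality bounds the Huber Taylor remainder from below by another Huber function on the whole real line. It yields one two-sided estimate for the cost of an interval, from which false-alarm control, detection, and localization all follow. The proof gives the full theorem with explicit constants. It also allows any fixed bound on the jumps and reduces the dependence factor from $q_N^2$ to $q_N$.

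## 1 Introduction

Authorship boundaries in human–LLM text can be estimated as change points in a sequence of detector scores (Li et al., 2026). Core RWCP does this with weighted Huber fits and a narrowest-over-threshold search. Its main guarantee, Theorem 3.11 of Tian et al. (2026), is that with high probability the number of changes is recovered exactly, and a jump of size $\kappa$ is located to within reliability mass $O(\Lambda_N/\kappa^2)$. Here $\Lambda_N$ is a logarithmic term multiplied by a dependence factor.

The difficulty is that a Huber fit has no closed form and its objective is only locally strongly convex. The original proof, which is the only one we know, establishes curvature over a parameter grid and then shows that fitted centers fall in the curved region. It does so separately for homogeneous and mixed intervals, and derives separate bounds for merge costs and for short boundary fragments.

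We work with the *centered cost* of an interval, its optimized loss minus its loss at the true centers. For an interval with one change of size $\kappa$ and side masses $x,y$, we show that this cost is of order $\kappa^2\min(x,y)$, up to an additive error $O(\Lambda_N)$. The lower bound holds at every parameter value, so the minimizer need not be located. It also holds when one side is a single observation, so fragments need no separate treatment. The scores enter only through the partial sums of two bounded sequences.

Centering at the true parameters is familiar in penalized segmentation (Zheng et al., 2019; Qian et al., 2024). Our pointwise inequality integrates a Hessian bound used by d'Orsi et al. (2020). The isolation and recursion steps follow Baranowski et al. (2019) and Tian et al. (2026). Our contribution is the centered-cost estimate, Lemma 3.8, and the short route it gives to the theorem. Appendix A discusses earlier work, and Appendix B contains complete proofs that invoke no result from these papers.

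## 2 Profile Segmentation and Centered Costs

We recall the model and procedure of Tian et al. (2026) and express the gain through centered costs.

### 2.1 Locations, masses, and profile gains

The scores $Y_1,\dots,Y_N$ have deterministic weights $w_i>0$ and boundaries $0=\tau_0<\dots<\tau_{K+1}=N$. Observation $i$ has center $\mu_i=\theta_j$ when $\tau_{j-1}<i\le\tau_j$. The jumps are $\kappa_j=|\theta_{j+1}-\theta_j|>0$, with extremes $\kappa_{\min}$ and $\kappa_{\max}$. Put
$$
S_A=\sum_{i\in A}w_i,\qquad W(t)=\sum_{i\le t}w_i,\qquad d_w(u,v)=|W(u)-W(v)|,
$$
and let $W_N=W(N)$ and $\Delta_w=\min_j d_w(\tau_{j-1},\tau_j)$. We call $S_A$ the *mass* of $A$. An index interval $[s,e]$ *contains the change* $\tau_j$ if $s\le\tau_j<e$. An interval of mass less than $\Delta_w$ contains at most one change.

The Huber loss $\rho_c(u)$ equals $u^2/2$ for $|u|\le c$ and $c|u|-c^2/2$ otherwise. Its derivative is $\psi_c$. For a parameter set $\Theta\subseteq\mathbb R$, define
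$$
\ell_i(\theta)=\rho_c\{\sqrt{w_i}(Y_i-\theta)\},\qquad L(A)=\inf_{\theta\in\Theta}\sum_{i\in A}\ell_i(\theta).
$$
The profile gain of a split is $\widehat\Gamma_{s,e}(b)=2\{L([s,e])-L([s,b])-L([b+1,e])\}$.

**Definition 2.1 (Centered cost and signal).** The centered cost of an interval $A$ is
$$
R(A)=L(A)-\sum_{i\in A}\ell_i(\mu_i).
$$
Its signal is $J(A)=0$ if $A$ contains no change. If $A=[s,e]$ contains only $\tau_j$, its signal is
$$
J(A)=\kappa_j^2\min\{S_{[s,\tau_j]},\,S_{[\tau_j+1,e]}\}.
$$

The subtracted sum is additive over intervals, so
$$
\widehat\Gamma_{s,e}(b)=2\{R([s,e])-R([s,b])-R([b+1,e])\}.\tag{1}
$$

### 2.2 Interval search and guarded recursion

A split of $I=[s,e]$ is *admissible* if both sides have mass at least $m_N$. Let $T(I)$ be the largest gain over admissible splits, or $-\infty$ if there are none.

Core RWCP first draws $M$ independent candidate intervals. For each, it takes two independent uniform points of $(0,W_N]$, maps them to indices by $u\mapsto\min\{i:W(i)\ge u\}$, and sorts the indices. Starting from $[1,N]$, it processes a range $[a,a']$ as follows.

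1. Among the candidates $I\subseteq[a,a']$ with $T(I)>r_N$, select one of least mass. Stop if there is none.
2. Report an admissible split $b^\star$ that attains $T(I)$.
3. Let $t_-$ be the largest $t\in[a-1,b^\star-1]$ with $d_w(t,b^\star)\ge g_N$, or $a-1$ if none exists. Let $t_+$ be the smallest $t\in[b^\star+1,a']$ with $d_w(t,b^\star)\ge g_N$, or $a'$ if none exists.
4. Recurse on whichever of $[a,t_-]$ and $[t_++1,a']$ are nonempty.

Ties may be broken arbitrarily. By construction, $d_w(t_\pm,b^\star)<g_N+\max_iw_i$.

## 3 Theoretical Guarantees

Four lemmas lead to the theorem: a pointwise inequality, a high-probability event, the centered-cost estimate, and its consequences for one interval. To state the assumptions, define the residuals, scores, and inlier weights at the true centers:
$$
\varepsilon_i=\sqrt{w_i}(Y_i-\mu_i),\qquad \xi_i=\sqrt{w_i}\,\psi_c(\varepsilon_i),\qquad \eta_i=w_i\mathbf 1\{|\varepsilon_i|\le c/2\}.
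$$
Write $U_A=\sum_{i\in A}\xi_i$ and $H_A=\sum_{i\in A}\eta_i$.

**Assumption 3.1 (Centering).** Every $\theta_j$ belongs to $\Theta$, and $\mathbb E\xi_i=0$ for all $i$.

**Assumption 3.2 (Reliability).** We have $0<w_{\min}\le w_i\le w_{\max}$ for all $i$. If $K\ge1$, then also $w_{\max}\le\Delta_w/24$.

**Assumption 3.3 (Dependence).** There are $C_{\rm dep}>0$ and $q_N\ge1$ such that both sequences $V_i=\xi_i$ and $V_i=\eta_i-\mathbb E\eta_i$ satisfy
$$
\mathbb P\Big(\Big|\sum_{i\in A}V_i\Big|>C_{\rm dep}\|V\|_\infty\big\{\sqrt{|A|z}+q_Nz\big\}\Big)\le2e^{-z}
$$
for every interval $A$ and every $z\ge1$.

**Assumption 3.4 (Central mass and jump bound).** There are $p_0\in(0,1]$ and $\bar\kappa>0$ such that $\mathbb P(|\varepsilon_i|\le c/2)\ge p_0$ for all $i$ and $\kappa_j\le\bar\kappa$ for all $j$.

Fix $\delta\in(0,1)$ and any number
$$
\Lambda\ge q_N\log(8N^2/\delta).\tag{2}
$$
The model determines four constants,
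$$
h=\frac{c}{2\sqrt{w_{\max}}},\qquad D=\big(C_{\rm dep}+\sqrt{C_{\rm dep}}\big)^2\,\frac{c^2w_{\max}}{w_{\min}},\qquad \alpha=\frac{p_0}{16}\min\Big\{1,\frac{2h}{\bar\kappa}\Big\},\qquad \beta=\frac{2D}{\alpha}.
$$
Set $\lambda=D\Lambda$ and $C_{\rm loc}=2\beta/\alpha$. Let $c_{m,1}>0$ be arbitrary, and take any constants with
$$
C_{\rm curv}\ge\frac{32D}{p_0^2h^2},\qquad C_r\ge6\beta+2\max\{c_{m,1},C_{\rm loc}\},\qquad C_g\ge C_{\rm loc},\qquad C_{\rm snr}>\frac{3(C_r+2\beta)}{\alpha}.\tag{3}
$$

**Assumption 3.5 (Spacing and signal).** If $K\ge1$, then
$$
C_{\rm curv}\Lambda\le m_N\le\min\Big\{\frac{c_{m,1}\Lambda}{\kappa_{\max}^2},\frac{\Delta_w}{12}\Big\},\qquad \frac{C_g\Lambda}{\kappa_{\min}^2}\le g_N\le\frac{\Delta_w}{12},\qquad \kappa_{\min}^2\Delta_w\ge C_{\rm snr}\Lambda.
$$

The first lemma is deterministic and places no restriction on the displacement $t$.

**Lemma 3.6 (Global Huber remainder).** For every $i$ and every $t\in\mathbb R$,
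$$
\eta_i\,\rho_h(t)\ \le\ \ell_i(\mu_i+t)-\ell_i(\mu_i)+\xi_it\ \le\ w_it^2/2.
$$

Say that $[s,e]$ *isolates* $\tau_j$ if it contains $\tau_j$ and both $S_{[s,\tau_j]}$ and $S_{[\tau_j+1,e]}$ lie in $[\Delta_w/6,\Delta_w/3]$. For $K\ge1$ we require
$$
M\ge72\,(W_N/\Delta_w)^2\log(2K/\delta).\tag{4}
$$

**Lemma 3.7 (Partial sums and isolation).** Under Assumptions 3.1–3.4, each of the following has probability at least $1-\delta/2$.

(a) Every interval $A$ satisfies
$$
|U_A|\le\sqrt{\lambda S_A},\qquad H_A\ge p_0S_A-h^{-1}\sqrt{\lambda S_A}.\tag{5}
$$

(b) If $K\ge1$ and (4) holds, every change $\tau_j$ is isolated by some candidate $I_j$.

The rest of the argument is deterministic. Its main step is the following estimate.

**Lemma 3.8 (Centered-cost bounds).** Suppose Assumptions 3.1–3.4 and (5) hold. If $A$ contains at most one change and $S_A\ge C_{\rm curv}\Lambda$, then
$$
\alpha J(A)-\beta\Lambda\ \le\ R(A)\ \le\ J(A)+\beta\Lambda.\tag{6}
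$$
If $A$ contains no change, then also $R(A)\le0$.

Only the total mass of $A$ is constrained. Hence (6) applies to both sides of any admissible split of a one-change interval, however close the split is to the change. Substituting it into (1) gives the next lemma.

**Lemma 3.9 (Single-interval detection and localization).** Let $K\ge1$ and $r_N=C_r\Lambda$, and suppose Assumptions 3.1–3.5 and (5) hold.

(a) Every interval $I$ that isolates a change has $T(I)>r_N$.

(b) If $I$ contains at most one change and $T(I)>r_N$, then $I$ contains a change $\tau_j$, and every maximizing admissible split $b$ satisfies $d_w(b,\tau_j)\le C_{\rm loc}\Lambda/\kappa_j^2$.

**Theorem 3.10 (Count recovery and localization).** Let $K\ge1$, suppose Assumptions 3.1–3.5 and (2)–(4) hold, and set $r_N=C_r\Lambda$. With probability at least $1-\delta$, core RWCP reports exactly $K$ boundaries $\widehat\tau_1<\dots<\widehat\tau_K$, and
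$$
d_w(\widehat\tau_j,\tau_j)\le C_{\rm loc}\frac{\Lambda}{\kappa_j^2},\qquad j=1,\dots,K.
$$
If $K=0$, it reports no boundary with probability at least $1-\delta$, provided that Assumptions 3.1–3.4 hold, $m_N\ge C_{\rm curv}\Lambda$, and $r_N\ge4\beta\Lambda$.

**Corollary 3.11 (The original recovery theorem).** Theorem 3.11 of Tian et al. (2026), including its no-change clause, follows by taking
$$
\bar\kappa=p_0r_0/16,\qquad \Lambda=\Lambda_N(\delta)=q_N^2\log\{64(1+N^2+N^3)/\delta\},
$$
where $r_0$ is the fixed radius in their assumptions.

Condition (2) also permits a smaller $\Lambda$, linear in $q_N$. For geometric mixing, Tian et al. use $q_N=O\{\log^2(eN)\}$. When $\delta$ is polynomially small, tuning with the smaller $\Lambda$ improves their localization order from $\log^5N/\kappa_j^2$ to $\log^3N/\kappa_j^2$. The signal requirement weakens by the same factor.

## 4 Discussion and Conclusion

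The recovery theorem depends on the values of the optimized losses, and these can be bounded without studying the optimizers. Table 1 shows what this saves.

| Task | Tian et al. (2026) | Present proof |
|---|---|---|
| Curvature | Inlier counts over a parameter grid, for own and adjacent centers | One inlier sequence and Lemma 3.6 |
| Fitted centers | Containment arguments for homogeneous and mixed intervals, an error rate, and strong convexity around the fits | Not needed |
| Cost comparison | Three merge-cost bounds, score transfer, reference-fit improvement, and a fragment bound | Inequality (6) |

*Table 1: The analytic steps of the two proofs.*

The argument uses no population risk, no moment of the raw scores, and no distance from the centers to the boundary of $\Theta$. In particular, $\Theta=\mathbb R$ is allowed, and further intervals may be added to the sampled candidates. As in the original theorem, the tuning depends on bounds for the signal and spacing. The constants are conservative, and the result does not cover the recurrent decoder RWCP-R or certify the numerical settings used by Tian et al.

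## Appendix A. Related Work

This appendix identifies the source of each inherited ingredient.

**Weighted segmentation and interval search.** Random intervals were used to isolate changes by Fryzlewicz (2014), and the narrowest-over-threshold rule is due to Baranowski et al. (2019). Li et al. (2026) combined that rule with reliability weights for detector scores. The procedure and theorem studied here are those of Tian et al. (2026). We retain their isolation calculation, their guard geometry, and their observation that exceeding the threshold makes the true split admissible. All three are proved again below.

**Huber losses and inlier curvature.** The loss of Huber (1964) was used for segmentation by Fearnhead and Rigaill (2019). In regression, d'Orsi et al. (2020), extending Tsakonas et al. (2014), bound the Huber Hessian below by a product of two indicators, one for small noise and one for small displacement. Lemma A.2 of d'Orsi et al. (2021) gives the corresponding remainder bound, which is quadratic for small displacements and zero for large ones. Lemma 3.6 starts from the same Hessian bound but keeps the linear tails after integration. The resulting minorant is convex, and its tails absorb the score term at all displacements.

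**Comparison with the true parameters.** Zheng et al. (2019) and Qian et al. (2024) analyze segmentation criteria by comparing fitted losses with losses under the true model. Definition 2.1 uses the same centering. Lemma 3.8 proves the required comparison directly for weighted Huber losses.

## Appendix B. Theoretical Proofs

### B.1 Pointwise geometry and stochastic control

The function $\rho_h$ is nonnegative, even, and convex. It satisfies
$$
vt-v^2/2\ \le\ \rho_h(t)\ \le\ h|t|\qquad(t\in\mathbb R,\ |v|\le h),\tag{7}
$$
because the left side is its tangent line at $v$ and its slope is at most $h$ in absolute value.

**Proof of Lemma 3.6.** Let $f(t)$ be the middle expression. Then $f(0)=f'(0)=0$, the derivative $f'$ is continuous and piecewise linear, and
$$
f''(t)=w_i\mathbf 1\{|\varepsilon_i-\sqrt{w_i}\,t|<c\}
$$
except at two points. If $|\varepsilon_i|\le c/2$ and $|t|<h$, the indicator equals one. Hence $\eta_i\mathbf 1\{|t|<h\}\le f''(t)\le w_i$ almost everywhere. Since $\rho_h''(t)=\mathbf 1\{|t|<h\}$ almost everywhere, integrating twice from $0$ gives both bounds. ∎

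**Proof of Lemma 3.7.** (a) Let $V_i$ be either $\xi_i$ or $h(\eta_i-\mathbb E\eta_i)$. In both cases $|V_i|\le c\sqrt{w_{\max}}$. Apply Assumption 3.3, which is invariant under scaling, with $z=\log(8N^2/\delta)$. There are two sequences and at most $N^2$ intervals, so the total failure probability is at most $4N^2e^{-z}=\delta/2$.

Outside the failure event, combine that bound with the trivial bound on a sum of $n=|A|$ terms:
$$
\frac{|\sum_{i\in A}V_i|}{c\sqrt{w_{\max}}}\le C_{\rm dep}\sqrt{nz}+\min\{n,\,C_{\rm dep}q_Nz\}\le\big(C_{\rm dep}+\sqrt{C_{\rm dep}}\big)\sqrt{n\Lambda}.
$$
The last step uses $\min\{u,v\}\le\sqrt{uv}$ and $z\le q_Nz\le\Lambda$. Since $n\le S_A/w_{\min}$, we get $|\sum_{i\in A}V_i|\le\sqrt{\lambda S_A}$. Together with $\mathbb EH_A\ge p_0S_A$, this gives (5).

(b) Consider the two windows of points at distance between $\Delta_w/6$ and $\Delta_w/4$ from $W(\tau_j)$, one on each side. Both lie in $(0,W_N]$. Suppose a draw places one point in each window and produces $[s,e]$. Then $W(s-1)$ and $W(e)$ are obtained by moving these points away from $W(\tau_j)$ by at most $w_{\max}\le\Delta_w/24$. Thus $[s,e]$ isolates $\tau_j$.

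One draw does this with probability $p=2\{\Delta_w/(12W_N)\}^2$. By (4), the probability that some change is missed by all draws is at most $Ke^{-Mp}\le\delta/2$. ∎

### B.2 Centered-cost bounds

**Proof of Lemma 3.8.** Split $A$ at its change into pieces $B$ and $C$, labeled so that $x=S_B\le y=S_C$. Let $\mu$ be the center on $C$ and $\mu+d$ the center on $B$. If there is no change, take $C=A$, $B=\varnothing$, and $d=0$. In either case put $\kappa=|d|$ and $J=J(A)=\kappa^2x$. By (5), $|U_Bd|\le\sqrt{\lambda J}$. Define
$$
F(t)=\sum_{i\in A}\{\ell_i(\mu+t)-\ell_i(\mu_i)\}.
$$
Since $\mu\in\Theta$, we have $\inf_{t\in\mathbb R}F(t)\le R(A)\le F(0)$.

*Upper bound.* Lemma 3.6 gives
$$
F(0)\le U_Bd+J/2\le\sqrt{\lambda J}+J/2\le J+\lambda/2\le J+\beta\Lambda.
$$
If there is no change, then $F(0)=0$.

*Lower bound.* Apply Lemma 3.6 with displacement $t$ on $C$ and $t-d$ on $B$. For every real $t$,
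$$
F(t)\ \ge\ \Big[\tfrac12H_C\,\rho_h(t)-U_At\Big]+\Big[\tfrac12H_C\,\rho_h(t)+H_B\,\rho_h(t-d)\Big]+U_Bd.\tag{8}
$$
We bound each bracket independently of $t$.

By (3), $y\ge S_A/2\ge16\lambda/(p_0h)^2$, so $\sqrt{\lambda y}\le p_0hy/4$. Then (5) gives
$$
H_C\ge\tfrac34p_0y,\qquad |U_A|\le\sqrt{2\lambda y}\le\tfrac38p_0hy\le\tfrac12hH_C.
$$
We may therefore take $v=2U_A/H_C$ in (7). The terms in $t$ cancel, and the first bracket is at least
$$
-\frac{U_A^2}{H_C}\ge-\frac{8\lambda}{3p_0}.
$$

Since $\rho_h$ is nonnegative, even, and convex, the second bracket is at least
$$
\min\{H_B,H_C\}\,\frac{\rho_h(t)+\rho_h(d-t)}2\ \ge\ \min\{H_B,H_C\}\,\rho_h(\kappa/2).
$$
By (5) and the bound on $H_C$, the minimum is at least $\tfrac34p_0x-h^{-1}\sqrt{\lambda x}$. Put $\gamma=\min\{1,2h/\bar\kappa\}=16\alpha/p_0$. Taking $v=\gamma\kappa/2\le h$ in (7) shows that $\gamma\kappa^2/8\le\rho_h(\kappa/2)\le h\kappa/2$. The second bracket is thus at least
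$$
\tfrac34p_0x\cdot\frac{\gamma\kappa^2}{8}-\frac{\sqrt{\lambda x}}{h}\cdot\frac{h\kappa}{2}=\tfrac32\alpha J-\tfrac12\sqrt{\lambda J}.
$$

Substituting into (8) gives
$$
F(t)\ \ge\ \tfrac32\alpha J-\tfrac32\sqrt{\lambda J}-\frac{8\lambda}{3p_0}\ \ge\ \alpha J-\frac{9\lambda}{8\alpha}-\frac{\lambda}{6\alpha}\ \ge\ \alpha J-\beta\Lambda.
$$
Here we used $\tfrac32\sqrt{\lambda J}\le\alpha J/2+9\lambda/(8\alpha)$, together with $p_0\ge16\alpha$ and $\beta\Lambda=2\lambda/\alpha$. ∎

### B.3 Localization and exact recovery

**Proof of Lemma 3.9.** Write $I=[s,e]$. In both parts $I$ contains at most one change. For any admissible split, $I$ and its two sides have mass at least $m_N\ge C_{\rm curv}\Lambda$, so Lemma 3.8 applies to all three terms of (1).

(a) Let $I$ isolate $\tau_j$. This split is admissible because $\Delta_w/6\ge m_N$, and its two sides have nonpositive centered cost. Therefore
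$$
T(I)\ge2R(I)\ge\frac{\alpha\kappa_j^2\Delta_w}{3}-2\beta\Lambda\ge\Big(\frac{\alpha C_{\rm snr}}3-2\beta\Big)\Lambda>r_N.
$$

(b) Equations (1) and (6) give
$$
T(I)\le2J(I)+6\beta\Lambda.\tag{9}
$$
Since $T(I)>C_r\Lambda$, it follows from (3) that
$$
J(I)>\max\{c_{m,1},C_{\rm loc}\}\,\Lambda.\tag{10}
$$
So $I$ contains a change $\tau_j$, and both sides of $\tau_j$ have mass greater than $c_{m,1}\Lambda/\kappa_j^2\ge m_N$. The true split is therefore admissible, and $\widehat\Gamma_{s,e}(b)\ge\widehat\Gamma_{s,e}(\tau_j)$. By (1), this means
$$
R([s,b])+R([b+1,e])\le R([s,\tau_j])+R([\tau_j+1,e])\le0.
$$

There is nothing to prove if $b=\tau_j$. Otherwise one side of $b$ contains no change, and the other contains $\tau_j$. The latter consists of a piece of mass $d_w(b,\tau_j)$ and one entire side of $\tau_j$ in $I$. Applying the lower bound in (6) to both sides of $b$ gives
$$
\alpha\min\{\kappa_j^2d_w(b,\tau_j),\,J(I)\}-2\beta\Lambda\le0.
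$$
The minimum is thus at most $C_{\rm loc}\Lambda$. By (10), it must equal its first entry. ∎

**Proof of Theorem 3.10.** If $K=0$, then on the event (5), Lemma 3.8 and (1) give $T(I)\le4\beta\Lambda\le r_N$ for every interval $I$. No boundary is reported.

For $K\ge1$, work on the intersection of the two events in Lemma 3.7, which has probability at least $1-\delta$. Call a range *intact* if it includes $I_k$ whenever it contains the change $\tau_k$. The range $[1,N]$ is intact. We claim that a call on an intact range $[a,a']$ reports one estimate for each change it contains, with the stated accuracy, and reports nothing else. We use induction on the number of these changes.

If there are none, Lemma 3.9(b) shows that no candidate in the range exceeds the threshold, so the call stops.

Otherwise the range includes some $I_k$, which exceeds the threshold by Lemma 3.9(a). The selected interval then has mass at most $2\Delta_w/3$, so it contains at most one change. By Lemma 3.9(b), it contains a change $\tau_j$ with
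$$
d_w(b^\star,\tau_j)\le C_{\rm loc}\Lambda/\kappa_j^2\le g_N.
$$
On each side of $b^\star$, the guard extends by mass at least $g_N$ or reaches the end of the range. Hence $t_-\le\tau_j\le t_+$, and neither child range contains the change $\tau_j$. Moreover,
$$
d_w(t_\pm,\tau_j)<2g_N+w_{\max}\le5\Delta_w/24.
$$

Let $\tau_k$ be another change in the range, and write $I_k=[s,e]$. If $k>j$, then
$$
W(s-1)\ge W(\tau_k)-\Delta_w/3\ge W(\tau_j)+2\Delta_w/3>W(t_+),
$$
so $I_k\subseteq[t_++1,a']$. If $k<j$, then likewise $W(e)\le W(\tau_j)-2\Delta_w/3<W(t_-)$, so $I_k\subseteq[a,t_-]$. The child ranges are therefore intact and divide the remaining changes between them. The induction hypothesis proves the claim.

Each error is at most $g_N\le\Delta_w/12$, while distinct changes are at least $\Delta_w$ apart. The estimates thus have the same order as the changes. ∎

### B.4 Reduction to the original statement

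**Proof of Corollary 3.11.** We compare the hypotheses and then the constants.

*Hypotheses.* Assumptions 3.1, 3.3, 3.4, 3.5, and 3.6 of Tian et al. (2026) imply our Assumptions 3.1–3.5, in that order. Their central-mass condition is used only at zero shift, and their local-jump condition is $\kappa_{\max}\le\bar\kappa$. Their risk-curvature assumption is not used. Their $\Lambda_N(\delta)$ satisfies (2). Their condition $M\ge C_I(W_N/\Delta_w)^2\log(4K/\delta)$ implies (4) with $C_I=72$, the value in their own calculation.

*Constants.* They take $C_{\rm curv}$ and $C_{\rm snr}$ sufficiently large. The remaining choices are expressed through unspecified model constants $C_0,C_1,c_0,C_{\rm frag}$:
$$
c_{\rm cert}>\max\Big\{c_{m,1},\frac{2(C_0+C_1)}{c_0}\Big\},\qquad C_r>\max\{2C_0,\,C_{\rm frag}(1+c_{\rm cert})\},
$$
$$
C_g>C_{\rm loc}'>\max\Big\{C_{\rm curv}\kappa_{\max}^2,\frac{2(C_0+C_1)}{c_0}\Big\},
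$$
where $C'_{\rm loc}$ denotes their localization constant. Their merge cost is $R(A\cup B)-R(A)-R(B)$, so Lemma 3.8 and (9) supply the valid values
$$
C_0=2\beta,\qquad C_1=\beta,\qquad c_0=\alpha,\qquad C_{\rm frag}=\max\{2,6\beta\}.
$$
With these, $2(C_0+C_1)/c_0=3C_{\rm loc}$ and $C_r>6\beta+2c_{\rm cert}$. Their choices therefore satisfy (3) and $C'_{\rm loc}>C_{\rm loc}$. Their no-change condition $r_N>2C_0\Lambda_N$ becomes $r_N>4\beta\Lambda$. Theorem 3.10 now gives both of their conclusions. ∎

**Remark B.1 (Conventions in the dependence assumption).** The normalization $q_N\ge1$ is implicit in Tian et al., who bound their logarithmic term by a constant multiple of $\Lambda_N$. If only $q_N\ge q_0$ is known for a fixed $q_0\in(0,1)$, use $q_N/q_0$ and $\Lambda_N/q_0^2$, which rescales the constants. Their proof also applies the dependence assumption to inlier indicators with window $3c/4$ in place of $c/2$. To use that window here, put it in the definition of $\eta_i$ and set $h=c/(4\sqrt{w_{\max}})$. Every proof above is unchanged.
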